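\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\cale}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\title{An elementary proof of the asymptotic expansion\\
of an estimator for the Hurst coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\it Summary}\quad
A short proof is given of the Edgeworth expansion, due to Mishura, Yamagishi and
Yoshida, for the second-difference estimator of the Hurst coefficient. It rests on
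Stein's equation and on integration by parts for a finite-dimensional Gaussian
vector. All $H\in(0,1)$ and all measurable test functions of polynomial growth are
covered, and the error $o(n^{-1/2})$ is improved to $O(n^{-1})$.

\medskip
\noindent{\it Keywords and phrases}\quad
Edgeworth expansion, Hurst coefficient, fractional Brownian motion, Gaussian
quadratic form, Stein's equation.

\section{Introduction}

Suppose that a fractional Brownian motion $B$ with unknown Hurst coefficient
$H\in(0,1)$ is observed on a regular grid of a fixed interval $[0,T]$. For
$n\geq2$, put
\[
V^{(2)}_{n,T}=\sum_{j=1}^{n-1}\big(B_{(j+1)T/n}-2B_{jT/n}+B_{(j-1)T/n}\big)^2 .
\]
Comparing two meshes leads to the estimator
\[
\wh H_n^{(2)}=0\vee\bigg(\frac12-\frac1c\log\frac{V^{(2)}_{2n,T}}{V^{(2)}_{n,T}}\bigg)\wedge1,
\qquad c=2\log2,
\]
of Istas and Lang \cite{IL} and Benassi et al.\ \cite{BCIJ}.

Mishura, Yamagishi and Yoshida \cite{MYY} found the first correction to the normal
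approximation of $\sqrt n(\wh H_n^{(2)}-H)$, uniformly over measurable test
functions of polynomial growth. They first prove a joint central limit theorem for
the principal part of the estimator and its Malliavin covariance. This requires the
fourth moment theorem and the limits of many cubic and quartic sums. They then expand
the law of the principal part by a theorem of Tudor and Yoshida \cite{TY}, and
restore the nonlinear part by the perturbation method of Sakamoto and Yoshida
\cite{SY}. Yamagishi \cite{Y} treated the estimator for equations driven by $B$, by
means of the expansion theory for Skorohod integrals.

Another route to Edgeworth expansions is repeated use of the equation of Stein
\cite{S}. For sums, see Barbour \cite{Ba}, Rinott and Rotar \cite{RR} and Fang and
Liu \cite{FL}; for Gaussian functionals, see Nourdin and Peccati \cite{NP} and Kim
and Park \cite{KP}. Closest in method to the present paper are the expansions in
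total variation by Mansanarez, Poly and Swan \cite{MPS} on a Wiener chaos and by
Mansanarez \cite{M} on a finite sum of chaoses. These concern polynomial functionals.
They do not apply directly to $\wh H_n^{(2)}$, because a small Taylor remainder
cannot simply be dropped inside a measurable function.

We apply Stein's equation to the nonlinear statistic itself. The error terms then
have the form $E[Q\,g(Z)]$, where $Z$ is the statistic, $Q$ is a Gaussian quadratic
form, and no derivative of $g$ is under control. The main point is that $Q$ may be
replaced there by a multiple of $Z$, which follows from integrating one expectation
by parts in two ways (Lemma \ref{lem:reg}). As a result, the proof needs no central
limit theorem, quartic sum, Fourier inversion, inverse Malliavin covariance or
perturbation theorem. The iteration of Stein's equation is borrowed from the works
just cited. The Taylor expansion of the estimator, the decay of the covariances and
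the argument for positivity of the variance are as in \cite{MYY}. These steps are
proved again below, and no result of the cited papers is assumed.

The theorems are stated in Section \ref{sec:main} and proved in Section
\ref{sec:proof}. Section \ref{sec:bm} evaluates the coefficients for $H=1/2$.

\section{Asymptotic expansion for $\wh H_n^{(2)}$}\label{sec:main}

Fix $H\in(0,1)$ and let $B$ be indexed by $\bbR$, so that
$E[B_sB_t]=\frac12(|s|^{2H}+|t|^{2H}-|s-t|^{2H})$. For $\alpha\in\{1,2\}$, write
$\Delta_\alpha g(t)=g(t+1/\alpha)-2g(t)+g(t-1/\alpha)$ and
\[
u_\alpha(t)=\frac{\alpha^{H-1/2}}{\sqrt{4-4^H}}\,\Delta_\alpha B(t).
\]
The variance of $u_\alpha(t)$ is $1/\alpha$. More generally,
\begin{equation}\label{eq:r}
r_{\alpha\beta}(t):=E[u_\alpha(s+t)u_\beta(s)]
=-\frac{(\alpha\beta)^{H-1/2}}{2(4-4^H)}\,\Delta_\alpha\Delta_\beta|\cdot|^{2H}(t).
\end{equation}
For $m\in\{2,3\}$, define
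\begin{equation}\label{eq:kappa}
\kappa_{\alpha_1\cdots\alpha_m}
=\sum_{\substack{t_i\in\alpha_i^{-1}\bbZ\ (1\leq i\leq m)\\ 0\leq t_1<1}}
r_{\alpha_1\alpha_2}(t_1-t_2)\cdots r_{\alpha_m\alpha_1}(t_m-t_1),
\end{equation}
and set
\[
G=2(\kappa_{11}-2\kappa_{12}+\kappa_{22}),\quad
\tau=\frac{2(\kappa_{22}-\kappa_{11})}G,\quad
\theta=\frac{4(\kappa_{111}-3\kappa_{112}+3\kappa_{122}-\kappa_{222})}G .
\]
Lemma \ref{lem:tr} shows that the series converge and that $G>0$. For $\mu\in\bbR$,
let
\begin{equation}\label{eq:q}
q_\mu(z)=\Big(\frac\theta{3G^2}+\frac\tau{2G}\Big)z^3-\Big(\frac{\theta+\mu}G+\tau\Big)z .
\end{equation}

We write $\phi(z;0,v)$ for the $N(0,v)$ density, and $\cale(K,\gamma)$ for the class
of Borel functions $f$ on $\bbR$ with $|f(z)|\leq K(1+|z|^\gamma)$. The first result
is Theorem 2.2 of \cite{MYY} with a sharper error.

\begin{theorem}\label{thm:1}
Let $v_H=G/c^2$, $q(z)=q_{1/2}(cz)$ and $p_n(z)=(1+n^{-1/2}q(z))\phi(z;0,v_H)$.
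Then, for all $K,\gamma>0$,
\[
\sup_{f\in\cale(K,\gamma)}\bigg|E\big[f\big(\sqrt n(\wh H_n^{(2)}-H)\big)\big]
-\int_\bbR f(z)p_n(z)\,dz\bigg|=O(n^{-1}).
\]
\end{theorem}

The same proof gives Theorem 2.3 of \cite{MYY}. It concerns the modified estimator
\[
\wh H_n^{(b)}=0\vee\big\{\wh H_n^{(2)}-n^{-1}b(\wh H_n^{(2)})\big\}\wedge1,
\]
where $b:[0,1]\to\bbR$ is smooth on $(0,1)$.

\begin{theorem}\label{thm:2}
Theorem \ref{thm:1} remains true when $\wh H_n^{(2)}$ is replaced by $\wh H_n^{(b)}$
and $q(z)$ by $q(z)-b(H)z/v_H$.
\end{theorem}

\begin{remark}
The formulas for $v_H$ and $q$ in terms of $G,\theta,\tau$ are those of \cite{MYY}.
The description of $q$ there as an odd polynomial of degree $3$ refers to the form
\eqref{eq:q}; whether the leading coefficient can vanish for some $H$ is examined
neither there nor here. In the notation of \cite{MYY}, $G=G_\infty$ and
$2\kappa_{\alpha\beta}=\Sigma_{\alpha\beta}$, while
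$\kappa_{111},\kappa_{112},\kappa_{122},\kappa_{222}$ correspond to $\kappa(1;1,1)$,
$\kappa(2;1,1)$, $\kappa(1;2,2)$, $\kappa(2;2,2)$. One factor needs correcting.
Since $r_{22}(t/2)=r_{11}(t)/2$ and $t_1$ takes two values in \eqref{eq:kappa}, we
have $\kappa_{222}=\kappa_{111}/4$, whereas the arXiv version of \cite{MYY} has the
factor $1/8$.
\end{remark}

\section{Proof}\label{sec:proof}

Put $\ep=n^{-1/2}$. Dependence on $n$ is mostly suppressed. For random variables,
$Y=O_L(\ep^k)$ means that $\|Y\|_p=O(\ep^k)$ for every $p<\infty$. Such orders
multiply, by H\"older's inequality. Constants may depend on $H,K,\gamma$ and $b$, but
not on $n$ or on the choice of a test function in $\cale(K,\gamma)$.

\subsection{Preliminary lemmas}

By self-similarity we may take $T=n$. Let
\[
X_\alpha=\frac1n\sum_{t\in\alpha^{-1}\bbZ\cap(0,n)}u_\alpha(t)^2
=\frac{\alpha^{2H-1}}{(4-4^H)n}V^{(2)}_{\alpha n,T}\qquad(\alpha=1,2).
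\]
Then $E[X_\alpha]=1-\ep^2/\alpha$ and
\begin{equation}\label{eq:H}
\wh H_n^{(2)}=0\vee\big(H+c^{-1}\log(X_1/X_2)\big)\wedge1 .
\end{equation}
Let $\Gamma$ be the covariance matrix of the $3n-2$ variables $u_\alpha(t)$ in these
two sums, and let $a_{\alpha,t}$ be the columns of $\Gamma^{1/2}$. Only the law of
$(X_1,X_2)$ matters, so we may assume that $u_\alpha(t)=a_{\alpha,t}\cdot\xi$, with
$\xi$ standard Gaussian in $\bbR^{3n-2}$. Thus $nX_\alpha=\xi\cdot A_\alpha\xi$,
where $A_\alpha=\sum_ta_{\alpha,t}a_{\alpha,t}^\top$. Set
\[
D=A_1-A_2,\qquad S=A_1+A_2,\qquad \langle M,N\rangle=\frac2n\tr(MN).
\]
The bracket is an inner product on symmetric matrices. The operator norm is denoted
by $\|M\|$. The next lemma contains all that we need about fractional Brownian motion.

\begin{lemma}\label{lem:tr}
The series \eqref{eq:kappa} converge absolutely, $G>0$, $\|A_\alpha\|=O(1)$, and
\begin{equation}\label{eq:tr}
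\langle D,D\rangle=G+O(\ep^2),\quad
\langle S,D\rangle=-G\tau+O(\ep^2),\quad
2\langle D^2,D\rangle=G\theta+O(\ep^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar r(t)=\max_{\alpha,\beta}|r_{\alpha\beta}(t)|\leq1$. Applying the bound
$|\Delta_\alpha g(t)|\leq\sup_{|s-t|\leq1}|g''(s)|$ twice in \eqref{eq:r} gives
$\bar r(t)=O(|t|^{2H-4})$ as $|t|\to\infty$. Since $H<1$,
\[
C_0:=\sum_{t\in\frac12\bbZ}(1+|t|)\,\bar r(t)<\infty .
\]
In particular \eqref{eq:kappa} converges absolutely. The absolute row sums of
$\Gamma$ are at most $2C_0$, and $0\leq A_\alpha\leq S=\Gamma$. Hence
$\|A_\alpha\|\leq2C_0$.

The trace of $A_{\alpha_1}\cdots A_{\alpha_m}$ is the sum of the products in
\eqref{eq:kappa} over the tuples $(t_i)$ lying in $(0,n)^m$. The product is unchanged
when one integer is added to all the $t_i$, and each tuple has exactly one such
translate with $0\leq t_1<1$. The number of translates of a given tuple that lie in
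$(0,n)^m$ differs from $n$ by at most
\[
1+\max_it_i-\min_it_i\leq\prod_{i<m}(1+|t_i-t_{i+1}|).
\]
Bounding the last covariance in the product by $1$, we obtain
\[
\big|\tr(A_{\alpha_1}\cdots A_{\alpha_m})-n\kappa_{\alpha_1\cdots\alpha_m}\big|
\leq2C_0^{m-1}.
\]
From $r_{22}(t/2)=r_{11}(t)/2$ we have $\kappa_{22}=\kappa_{11}/2>0$. The triangle
inequality for $D=A_1-A_2$ therefore gives, in the limit,
$\sqrt G\geq\sqrt{2\kappa_{11}}-\sqrt{2\kappa_{22}}>0$. Expanding $\tr D^2$,
$\tr(SD)$ and $\tr D^3$ yields \eqref{eq:tr}.
\end{proof}

For a square matrix $M$ of size $3n-2$ and a function $F$ of $\xi$, define
\[
Q_M=\ep(\xi\cdot M\xi-\tr M),\qquad \partial_MF=\ep\,M\xi\cdot\nabla F .
\]

\begin{lemma}\label{lem:Q}
{\rm(a)} If $\|M\|=O(1)$, then $Q_M=O_L(1)$.

\noindent{\rm(b)} If $F$ is $C^1$ and $F,\nabla F$ have polynomial growth, then
$E[Q_MF]=E[\partial_MF]$.

\noindent{\rm(c)} If $M$ and $N$ are symmetric, then
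$\partial_MQ_N=\partial_NQ_M=\langle M,N\rangle+2\ep Q_{MN}$.
\end{lemma}

\begin{proof}
(a) Let $\lambda_i$ be the eigenvalues of $(M+M^\top)/2$. Then $Q_M$ has the law of
$\ep\sum_i\lambda_i(\xi_i^2-1)$. It is centered, and its cumulant of order $k\geq2$
is $O(n\ep^k)=O(1)$. So each of its moments is bounded.

(b) Sum over $i$ the Gaussian identity
$E[\xi_i\Psi]=E[\partial\Psi/\partial\xi_i]$ with $\Psi=(M\xi)_iF$.

(c) All three expressions equal $2\ep^2M\xi\cdot N\xi$.
\end{proof}

\subsection{A stochastic expansion}

Fix $\ell\in C_c^\infty(\bbR)$ with $\ell=\log$ on $[1/2,3/2]$. In view of
\eqref{eq:H}, we study
\[
Z=\ep^{-1}\big(\ell(X_1)-\ell(X_2)\big).
\]
This is a smooth function of $\xi$. It is bounded by a constant times $\ep^{-1}$, and
its gradient has at most linear growth.

\begin{proposition}\label{prop:exp}
We have $Z=O_L(1)$ and, with $\mu=1/2$,
\begin{equation}\label{eq:Z}
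Q_D=Z+\ep\big(\tfrac12ZQ_S+\mu\big)+O_L(\ep^2).
\end{equation}
If $M$ is symmetric and $\|M\|=O(1)$, then
\begin{equation}\label{eq:dZ}
\partial_MZ=\langle M,D\rangle+\ep Q_{R(M)}+O_L(\ep^2),
\end{equation}
where $R(M)=2MD-\langle M,A_1\rangle A_1+\langle M,A_2\rangle A_2$ satisfies
$\|R(M)\|=O(1)$.
\end{proposition}

\begin{proof}
Write $Q_\alpha=Q_{A_\alpha}$, so that $X_\alpha=1+\ep Q_\alpha-\ep^2/\alpha$ and
$Q_\alpha=O_L(1)$. The derivatives of $\ell$ are bounded on $\bbR$. Taylor's formula
at $1$ therefore gives
\[
\ell(X_\alpha)=\ep Q_\alpha-\ep^2\big(\tfrac12Q_\alpha^2+\tfrac1\alpha\big)+O_L(\ep^3),
\qquad
\ell'(X_\alpha)=1-\ep Q_\alpha+O_L(\ep^2).
\]
Since $Q_1^2-Q_2^2=Q_DQ_S$, the first formula shows that
$Z=Q_D-\frac\ep2(Q_DQ_S+1)+O_L(\ep^2)$. In particular $Z=Q_D+O_L(\ep)$, and
\eqref{eq:Z} follows. The second formula and Lemma \ref{lem:Q}(c) give
\[
\ep^{-1}\partial_M\ell(X_\alpha)=\ell'(X_\alpha)\,\partial_MQ_\alpha
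=\langle M,A_\alpha\rangle
+\ep\big(2Q_{MA_\alpha}-\langle M,A_\alpha\rangle Q_\alpha\big)+O_L(\ep^2),
\]
where $|\langle M,A_\alpha\rangle|\leq6\|M\|\,\|A_\alpha\|=O(1)$. Subtracting the case
$\alpha=2$ from the case $\alpha=1$ proves \eqref{eq:dZ}.
\end{proof}

\subsection{Asymptotic expansion of $Z$}\label{sec:Z}

In this subsection $\mu$ may be any real constant. We use only that $Z=O_L(1)$
satisfies \eqref{eq:Z} and \eqref{eq:dZ}, and that $Z$ is $C^1$ with $Z,\nabla Z$ of
polynomial growth. Note that $g(Z)=O_L(1)$ uniformly in $g\in\cale(K,\gamma)$.

\begin{lemma}\label{lem:reg}
Let $M$ be symmetric with $\|M\|=O(1)$. Uniformly over continuous
$g\in\cale(K,\gamma)$,
\[
E[Q_M\,g(Z)]=G^{-1}\langle M,D\rangle\,E[Zg(Z)]+O(\ep).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be a primitive of $g$. Lemma \ref{lem:Q}(b), applied once with $D$ and
once with $M$, gives
\begin{align*}
E[Q_DQ_M\Phi(Z)]
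&=E[\Phi(Z)\,\partial_DQ_M]+E[g(Z)\,Q_M\,\partial_DZ]\\
&=E[\Phi(Z)\,\partial_MQ_D]+E[g(Z)\,Q_D\,\partial_MZ].
\end{align*}
The terms containing $\Phi$ on the right coincide, by Lemma \ref{lem:Q}(c). Hence
\[
E[g(Z)\,Q_M\,\partial_DZ]=E[g(Z)\,Q_D\,\partial_MZ].
\]
Now insert $\partial_DZ=G+O_L(\ep)$, $\partial_MZ=\langle M,D\rangle+O_L(\ep)$ and
$Q_D=Z+O_L(\ep)$.
\end{proof}

\begin{proposition}\label{prop:edge}
Let $\zeta\sim N(0,G)$. For all $K,\gamma>0$, uniformly over $f\in\cale(K,\gamma)$,
\[
E[f(Z)]=E\big[(1+\ep q_\mu(\zeta))f(\zeta)\big]+O(\ep^2).
\]
\end{proposition}

\begin{proof}
Write $\phi=\phi(\cdot\,;0,G)$. It suffices to treat continuous $f$. Indeed, for each
$n$, the supremum of the error over $\cale(K,\gamma)$ and its supremum over the
continuous members of $\cale(K,\gamma)$ both equal the total variation norm of the
finite signed measure
\[
K(1+|z|^\gamma)\big\{P[Z\in dz]-(1+\ep q_\mu(z))\phi(z)\,dz\big\}.
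\]

Put $\bar f=f-E[f(\zeta)]$ and
\[
h(z)=\frac1{G\phi(z)}\int_{-\infty}^z\bar f(y)\phi(y)\,dy
=-\frac1{G\phi(z)}\int_z^\infty\bar f(y)\phi(y)\,dy .
\]
Then $h$ is $C^1$ and solves Stein's equation $Gh'(z)-zh(z)=\bar f(z)$. For
$\pm z\geq0$,
\[
|h(z)|\leq\frac1G\int_0^\infty|\bar f(z\pm s)|\,e^{-s^2/(2G)}ds\leq C(1+|z|^\gamma).
\]
The equation then gives $|h'(z)|\leq C'(1+|z|^{\gamma+1})$.

By Lemma \ref{lem:Q}(b), $E[Q_Dh(Z)]=E[h'(Z)\,\partial_DZ]$. Substituting
\eqref{eq:Z}, \eqref{eq:dZ} and $\langle D,D\rangle=G+O(\ep^2)$, we find
\[
E[\bar f(Z)]=E[Gh'(Z)-Zh(Z)]
=\ep E\big[(\tfrac12ZQ_S+\mu)h(Z)-Q_{R(D)}h'(Z)\big]+O(\ep^2).
\]
The matrices $S$ and $R(D)$ are symmetric. By \eqref{eq:tr},
$\langle S,D\rangle=-G\tau+O(\ep^2)$ and
\[
\langle R(D),D\rangle=2\langle D^2,D\rangle-\langle D,D\rangle\langle S,D\rangle
=G(\theta+G\tau)+O(\ep^2).
\]
Lemma \ref{lem:reg}, with $g(z)=zh(z)$ and with $g=h'$, thus allows us to replace
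$Q_S$ by $-\tau Z$ and $Q_{R(D)}$ by $(\theta+G\tau)Z$. The outcome is
\begin{equation}\label{eq:rec}
E[f(Z)]=E[f(\zeta)]+\ep E[\wt f(Z)]+O(\ep^2),
\end{equation}
where
\[
\wt f(z)=(\mu-\tfrac12\tau z^2)h(z)-(\theta+G\tau)zh'(z).
\]
The function $\wt f$ is continuous and lies in $\cale(K',\gamma+2)$, with $K'$
independent of $f$. So \eqref{eq:rec} implies $E[f(Z)]=E[f(\zeta)]+O(\ep)$. As $K$
and $\gamma$ are arbitrary, this last estimate also applies to $\wt f$. We may
therefore replace $E[\wt f(Z)]$ by $E[\wt f(\zeta)]$ in \eqref{eq:rec}.

Finally, use $E[\zeta k(\zeta)]=GE[k'(\zeta)]$, first with $k(z)=zh(z)$ and then with
$k=q_\mu h$:
\begin{align*}
E[\wt f(\zeta)]
&=E\big[\{\mu-\tfrac12\tau\zeta^2-(\theta+G\tau)(\zeta^2/G-1)\}h(\zeta)\big]
=-GE[q_\mu'(\zeta)h(\zeta)]\\
&=E\big[q_\mu(\zeta)\{Gh'(\zeta)-\zeta h(\zeta)\}\big]
=E[q_\mu(\zeta)f(\zeta)].
\end{align*}
The last equality holds because $E[q_\mu(\zeta)]=0$.
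\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:thm1}

Let $J=[H/2,(1+H)/2]$. Choose $\delta\in(0,1/2)$ so small that
$H+c^{-1}\log(x_1/x_2)\in J$ whenever $x_1,x_2\in[1-\delta,1+\delta]$. On the event
$\Omega_n=\{|X_1-1|\vee|X_2-1|\leq\delta\}$, formula \eqref{eq:H} gives
$\sqrt n(\wh H_n^{(2)}-H)=Z/c$. Both variables are bounded everywhere by a constant
times $\ep^{-1}$. Since $X_\alpha-1=O_L(\ep)$, Markov's inequality gives
$P[\Omega_n^c]=O(\ep^{\gamma+2})$. Hence, uniformly over $f\in\cale(K,\gamma)$,
\[
E\big[f\big(\sqrt n(\wh H_n^{(2)}-H)\big)\big]=E[f(Z/c)]+O(\ep^2).
\]
Apply Proposition \ref{prop:edge} to $f(\cdot/c)$ with $\mu=1/2$, and note that
$\zeta/c\sim N(0,v_H)$. \qed

\subsection{Proof of Theorem \ref{thm:2}}

Take $b_0\in C_c^\infty(\bbR)$ with $b_0=b$ on $J$, and put
$Z^{(b)}=Z-\ep c\,b_0(H+\ep Z/c)$. Then
\[
Z^{(b)}=Z-\ep c\,b(H)+O_L(\ep^2),\qquad
\partial_MZ^{(b)}=\big(1-\ep^2b_0'(H+\ep Z/c)\big)\partial_MZ .
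\]
So $Z^{(b)}$ satisfies the assumptions of Section \ref{sec:Z} with
$\mu=\frac12+c\,b(H)$. For large $n$, we have $\sqrt n(\wh H_n^{(b)}-H)=Z^{(b)}/c$ on
$\Omega_n$, and both variables are bounded everywhere by a constant times $\ep^{-1}$.
The argument of Section \ref{sec:thm1} now gives the expansion, with the polynomial
$q_\mu(cz)=q(z)-b(H)z/v_H$. \qed

\section{The Brownian case}\label{sec:bm}

For $H=1/2$ the series \eqref{eq:kappa} are finite sums. The nonzero covariances
that enter them are
\[
r_{11}(0)=1,\quad r_{11}(\pm1)=-\tfrac12,\quad
r_{12}(0)=r_{22}(0)=\tfrac12,\quad r_{12}(\pm1)=r_{22}(\pm\tfrac12)=-\tfrac14,
\]
with $r_{21}=r_{12}$. They give
\[
(\kappa_{11},\kappa_{12},\kappa_{22})=(\tfrac32,\tfrac38,\tfrac34),\qquad
(\kappa_{111},\kappa_{112},\kappa_{122},\kappa_{222})
=(\tfrac52,\tfrac58,\tfrac3{16},\tfrac58),
\]
and so $G=3$, $\tau=-1/2$ and $\theta=3/4$. The approximate density of Theorem
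\ref{thm:1} is then
\[
p_n(z)=\bigg\{1+\frac1{\sqrt n}\bigg(\frac{cz}{12}-\frac{(cz)^3}{18}\bigg)\bigg\}
\phi(z;0,3/c^2).
\]

\end{document}
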